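\documentclass[12pt, fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbf 1}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}

\title{\bf Exact and Second-Order Null Distributions of Tests for a Trend Change in Mean Time to Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Izadi and Fathimanesh introduced two supremum tests of exponentiality against a trend change in mean time to failure in age replacement, and found their weak limit under the null hypothesis. We obtain the exact null distribution of both statistics for every sample size $n$. One has a three-term formula, which comes from a random flight of $n-1$ unit steps in three dimensions. The other is a finite sum of B-splines and lies stochastically between two translates of the length of that flight. We also prove expansions with an explicit $n^{-1/2}$ term and a uniform $O(n^{-1})$ remainder. They give the sharp rate in the limit theorem, and critical points whose level error is $O(n^{-1})$.

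\noindent{\bf Keywords}: Age replacement, Edgeworth expansion, Random flight, Reflection principle, Reverse martingale, Total time on test.
\end{abstract}

\section{Introduction}

Under age replacement, a unit is renewed when it fails or when it has worked for a fixed time $t$. If its life distribution is $F$ and $\ov F=1-F$, the expected time until the first failure in service is
\[
M_F(t)=\frac{1}{F(t)}\int_0^t\ov F(x)\,dx .
\]
This is the mean time to failure (MTTF) of Barlow and Proschan (1965). A peak of $M_F$ is a natural choice of replacement age, and Izadi et al.\ (2018) introduced the following classes.

\begin{defn}
$F$ is IDMTTF (DIMTTF) if, for some $\tau\ge0$, the function $M_F$ increases (decreases) up to $\tau$ and decreases (increases) afterwards.
\end{defn}

Let $X_1,\dots,X_n$ be a random sample from $F$, with mean $\ov X$ and empirical distribution $F_n$. Izadi and Fathimanesh (2018) tested
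\[
H_0: F\text{ is exponential}
\]
against each of these classes with $\tau$ unknown. Their construction follows those of Hawkins et al.\ (1992) for the mean residual life and Na et al.\ (2005) for the failure rate. With
\[
\gamma(F,t)=2(1+\ov F(t))\int_0^t\ov F-2\int_0^\infty\ov F^{\,2}+4\int_t^\infty\ov F^{\,2}-\int_0^\infty\ov F,
\]
the IDMTTF and DIMTTF statistics are, respectively,
\[
\gamma^*=\frac{\sqrt n}{\ov X}\sup_{t\ge0}\gamma(F_n,t),\qquad
\kappa^*=\frac{\sqrt n}{\ov X}\sup_{t\ge0}\{-\gamma(F_n,t)\}.
\]
Their Theorem 2.1 says that, under $H_0$, $\gamma^*$ converges in distribution to the supremum of a centred Gaussian process with covariance $\frac23(s^3-t^3)+\frac13$, $0\le s\le t\le1$. The statistic $\kappa^*$ has the same limit. No rate is given. Critical points are taken from Durbin's (1985) approximation or from simulation, and the simulated sizes show a persistent distortion, of opposite sign for the two tests.

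The limit itself can be identified by a classical result. If $\beta$ is a Brownian motion, the limit process is $(2\beta(u^3)-\beta(1))/\sqrt3$. By Pitman (1975), $\sqrt3$ times its supremum has the chi distribution with three degrees of freedom, whose density and tail are
\begin{equation}\label{chi}
g(x)=2x^2\varphi(x),\qquad \ov G(x)=2\ov\Phi(x)+2x\varphi(x),\qquad x\ge0 .
\end{equation}
Here $\varphi$ and $\ov\Phi$ are the standard normal density and tail. Our subject is what happens at finite $n$.

Exact null distributions are available for ageing tests based on ratios of linear forms in the spacings; see Anis and Basu (2012) and, for monotone MTTF, Kattumannil and Mathew (2021). Khan et al.\ (2021) proposed further exact and asymptotic tests against non-monotonic MTTF. We have not seen the full text of that paper, but we know of no exact distribution or rate of convergence for the suprema $\gamma^*$ and $\kappa^*$. For random walks with independent and identically distributed steps, overshoot corrections to Brownian approximations are given by Siegmund (1979), Siegmund and Yuh (1982) and Denisov et al.\ (2026). Our correction is also caused by an overshoot. However, the steps here are dependent and their scale shrinks to zero at one end, so those results do not apply.

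Section 2 gives the exact distributions of $\gamma^*$ and $\kappa^*$ for all $n\ge2$, together with closed-form bounds for the former. Section 3 proves that, uniformly in $x\ge0$,
\[
P\{\sqrt3\,\gamma^*>x\}=\ov G(x)+\sqrt{3/n}\;b(x)g(x)+O(n^{-1}),
\]
where $b$ is an explicit function decreasing from $2/3$ to $1/2$. The same holds for $\kappa^*$ with $b$ replaced by $-1$. Section 4 compares these results with the earlier simulations.

\section{Exact null distributions}

From now on $H_0$ holds, $n\ge2$ and $m=n-1$. With $X_{(0)}=0$, define
\[
t_k=\frac1{n\ov X}\sum_{i=0}^k(n-i)(X_{(i+1)}-X_{(i)}),\qquad
M_k=\sum_{j=0}^{k-1}(t_k-2t_j),\qquad 0\le k\le m .
\]
The normalized spacings are independent exponential variables with a common mean. Hence $t_0<\dots<t_{m-1}$ are the order statistics of $m$ independent uniform variables on $(0,1)$, and $t_m=1$. Also $M_0=0$ and
\begin{equation}\label{step}
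M_k-M_{k-1}=k(t_k-t_{k-1})-t_{k-1}.
\end{equation}
The function $t\mapsto n\gamma(F_n,t)/\ov X$ equals $1-M_m$ on $[0,X_{(1)})$. It increases by $2k(t_k-t_{k-1})$ over $[X_{(k)},X_{(k+1)})$, jumps by $-2t_k$ at $X_{(k+1)}$, and is constant after $X_{(n)}$. By (\ref{step}),
\begin{equation}\label{rep}
\sqrt n\,\gamma^*=1+2\max_{0\le k\le m}M_k-M_m,\qquad
\sqrt n\,\kappa^*=M_m-1-2\min_{0\le k\le m}(M_k-t_k).
\end{equation}

Let $h_k$ and $\ov H_k$ be the density and tail of a sum of $k$ independent uniform variables on $(-1,1)$:
\[
\ov H_k(y)=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj\Big(\frac{k-y}2-j\Big)_+^k,\qquad h_k=-\ov H_k' .
\]
All densities are taken right-continuous. The density $h_k$ is symmetric and unimodal.

We shall read the sequence $M_k$ backwards. Put $\F_k=\sigma(t_k,\dots,t_m)$ and
\[
W_k=M_k-M_m,\quad T=W_0,\quad B_k=\max_{k\le j\le m}W_j,\quad Y=2B_0-T=\sqrt n\,\gamma^*-1\ge0 .
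\]
By (\ref{step}), $W_k$ is $\F_k$-measurable and $W_k-W_{k+1}\le t_k\le1$. Given $\F_k$, the points $t_0,\dots,t_{k-1}$ form an ordered uniform sample on $(0,t_k)$. So, for $k\ge1$,
\begin{equation}\label{sym}
T-W_k=-M_k\ \text{ has density }\ p_k(u)=t_k^{-1}h_k(u/t_k)\ \text{ given }\F_k .
\end{equation}
In particular $W_k=E(T\mid\F_k)$ is a reverse martingale, and $T$ has density $h_m$.

Next, take a sum of $m$ independent uniformly distributed unit vectors in $\mathbb R^3$. Let $R_m$ be its length and $T'$ its first coordinate. This is the random flight of Rayleigh (1919). By Archimedes' theorem, $T'$ has density $h_m$ and, given $R_m$, is uniform on $(-R_m,R_m)$. Thus, for $y\ge0$,
\begin{equation}\label{arch}
h_m(y)=E\frac{\I\{R_m>y\}}{2R_m},\qquad \ov H_m(y)=E\frac{(R_m-y)_+}{2R_m},
\end{equation}
which gives the classical formula
\begin{equation}\label{flight}
P\{R_m>y\}=2\ov H_m(y)+2y\,h_m(y).
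\end{equation}

Finally, for a nonempty $J\subseteq\{1,\dots,m\}$, define linear forms $s_0,\dots,s_m$ in the variables $v_0,\dots,v_n$ by
\begin{equation}\label{forms}
s_0=v_0,\qquad
s_k=\begin{cases}v_k+s_{k-1},&k\notin J,\\[2pt]
v_k+k^{-1}\big(v_n+2\sum_{j<k}s_j\big),&k\in J,\end{cases}
\end{equation}
and define rational numbers $\lambda_i^J,\nu_i^J$ by
\[
s_m=\sum_{i=0}^n\lambda_i^Jv_i,\qquad 2v_n-\sum_{j<m}(s_m-2s_j)=\sum_{i=0}^n\nu_i^Jv_i .
\]
The recursion shows that every $\lambda_i^J$ is positive. The two forms are not proportional, because $s_0,\dots,s_m,v_n$ are linearly independent. Hence the numbers $z_i=\nu_i^J/\lambda_i^J$ are not all equal. Let $N_J$ be the B-spline with these knots, that is, the divided difference
\[
N_J(y)=n\,[z_0,\dots,z_n]\,(\,\cdot-y)_+^{\,n-1}.
\]
It is the density of $\sum z_i\pi_i$ when $(\pi_0,\dots,\pi_n)$ is uniform on the unit simplex (Curry and Schoenberg, 1966).

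\begin{theorem}\label{T1}
Under $H_0$, for every $n\ge2$ and every real $y$,
\begin{equation}\label{exactg}
P\{\sqrt n\,\gamma^*>1+y\}=\ov H_m(y)+\frac2n\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}
\frac{(-1)^{|J|-1}}{\lambda_0^J\cdots\lambda_n^J}\,N_J(y).
\end{equation}
Moreover,
\begin{equation}\label{sand}
P\{R_m>y+1\}\le P\{\sqrt n\,\gamma^*>y\}\le P\{R_m>y-1\}.
\end{equation}
\end{theorem}

\begin{proof}
For (\ref{exactg}) we use a signed decomposition into simplicial cones, in the spirit of Lawrence (1991). For $s=(s_0,\dots,s_m)\in\mathbb R^n$ write $M_k(s)=\sum_{j<k}(s_k-2s_j)$. If $s_0>0$ and $a>0$, then
\begin{equation}\label{cube}
\prod_{k=1}^m\I\{s_k\ge s_{k-1},\,M_k(s)\le a\}
=\prod_{k=1}^m\big(\I\{s_k\ge s_{k-1}\}-\I\{M_k(s)>a\}\big).
\end{equation}
Indeed, suppose the first $k-1$ factors on the left equal $1$. Then $s_{k-1}>0$ and $M_{k-1}(s)\le a$, so by (\ref{step}) the inequality $M_k(s)>a$ forces $s_k>s_{k-1}$. The factors on the two sides therefore agree up to and including the first zero.

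Let $\ell$ be continuous with compact support. Multiply (\ref{cube}) by $e^{-s_m}\ell((2a-M_m(s))/s_m)$ and integrate over $a>0$, $s_0>0$ and $s_1,\dots,s_m\in\mathbb R$. On the left, substitute $s_k=rt_k$ with $r=s_m$, and $a=r(y+M_m(t))/2$. The conditions on $a$ become $Y\le y$, up to a null set, and we get
\[
\frac1{2\,m!}\int_0^\infty r^{m+1}e^{-r}dr\int\ell(y)P\{Y\le y\}\,dy=\frac n2\int\ell(y)P\{Y\le y\}\,dy .
\]
Expand the right side according to the set $J$ of factors from which the second indicator is chosen. By the same substitution, $J=\emptyset$ contributes $\frac n2\int\ell(y)P\{T\le y\}\,dy$. For $J\ne\emptyset$, the change of variables (\ref{forms}) with $a=v_n$ has Jacobian one and turns the domain into the positive orthant. Independent standard exponential variables, divided by their sum, are uniform on the simplex. So this term is
\[
(-1)^{|J|}\int_{(0,\infty)^{n+1}}e^{-\lambda^J\cdot v}\,\ell\Big(\frac{\nu^J\cdot v}{\lambda^J\cdot v}\Big)dv
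=\frac{(-1)^{|J|}}{\lambda_0^J\cdots\lambda_n^J}\int\ell(y)N_J(y)\,dy .
\]
This proves (\ref{exactg}) almost everywhere, and then everywhere by right-continuity.

For (\ref{sand}) we use a pathwise form of the reflection argument, of the kind used in semi-static hedging (Carr and Lee, 2009). Now let $\ell\ge0$ have compact support in $(0,\infty)$, and put
\[
L(y)=\int_0^y\ell,\qquad \ell_a(z)=\operatorname{sgn}(z-a)\,\ell(a+|z-a|).
\]
For $u\ge z_+$, direct integration gives
\[
2\int_0^u\ell_a(z)\,da=L(|z|)+2z_+\ell(z)-L(2u-z).
\]
Take $z=T$ and $u=B_0+\theta$, where $\theta\in\{0,1\}$. Taking expectations and using (\ref{flight}), we obtain
\begin{equation}\label{key}
\int\ell(y)\big[P\{R_m>y\}-P\{Y+2\theta>y\}\big]dy=2\int_0^\infty E[\ell_a(T);\,B_0>a-\theta]\,da .
\end{equation}
By (\ref{sym}), for $k\ge1$,
\begin{equation}\label{cond}
E(\ell_a(T)\mid\F_k)=\int_a^\infty\ell(y)\big[p_k(y-W_k)-p_k(y-2a+W_k)\big]dy .
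\end{equation}
Since $p_k$ is symmetric and unimodal, this conditional expectation is nonnegative when $W_k\ge a$ and nonpositive when $W_k\le a$. The same signs hold for $k=0$, where it equals $\ell_a(W_0)$.

Split $\{B_0>a-\theta\}$ according to the largest $k$ with $W_k>a-\theta$. The $k$th piece belongs to $\F_k$. If $\theta=0$, then $W_k>a$ on it, so (\ref{key}) is nonnegative. If $\theta=1$, then $W_k\le a$ on it, because $W_m=0$ and $W_k\le W_{k+1}+1$. So (\ref{key}) is nonpositive. Hence $P\{Y>y\}\le P\{R_m>y\}\le P\{Y+2>y\}$ for all $y$, which is (\ref{sand}).
\end{proof}

For example, $\sqrt2\,\gamma^*$ is uniform on $(1,2)$ when $n=2$. When $n=3$, (\ref{exactg}) equals $3(2-y)^2/8$ for $1\le y\le2$. The formula has $2^{n-1}$ terms, so it is meant for small samples. For any $n$, by (\ref{sand}), the test that rejects when $\sqrt n\,\gamma^*-1$ exceeds the upper $\alpha$-point of (\ref{flight}) has size at most $\alpha$.

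For the dual statistic there is no overshoot, and the answer is simpler.

\begin{theorem}\label{T2}
Under $H_0$, for every $n\ge2$, $\sqrt n\,\kappa^*$ has the distribution of $\max\{R_m-1,\,T'+1\}$. Consequently, for $y\ge0$,
\begin{equation}\label{exactk}
P\{\sqrt n\,\kappa^*>y\}=\ov H_m(y-1)+\ov H_m(y+1)+2y\,h_m(y+1).
\end{equation}
\end{theorem}

\begin{proof}
For $0\le u\le1$ put $M(u)=\sum_{t_j<u}(u-2t_j)$ and $W(u)=M(u)-M(1)$, and let $A=-\inf W$. The path $W$ is left-continuous, jumps only downwards, and is nondecreasing between jumps. We have $M(t_k+)=M_k-t_k$ for $k<m$, so (\ref{rep}) gives
\[
\sqrt n\,\kappa^*=\max\{2A+T-1,\,T+1\}.
\]
Let $\F(u)$ be generated by the configuration of points $t_j\ge u$. The values $W(r)$, $r\ge u$, are $\F(u)$-measurable. Given $\F(u)$, the remaining points are uniform on $(0,u)$, so $M(u)$ is conditionally symmetric.

Fix $a>0$. On $\{A>a\}$ let $\zeta=\sup\{u:W(u)<-a\}$, which is positive. Since $W(1)=0$ and the jumps are downward, $W(\zeta)\ge-a$. Left-continuity then gives $W(\zeta)=-a$. Let $\zeta_i$ be the largest multiple of $2^{-i}$ strictly below $\zeta$. The event $\{A>a,\zeta_i=u\}$ belongs to $\F(u)$, so $M(\zeta_i)$ is symmetric on $\{A>a\}$. Letting $i\to\infty$, we see that $M(\zeta)=-a-T$ is symmetric on $\{A>a\}$. As $A\ge(-T)_+$, it follows that
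\begin{equation}\label{refl}
P\{A>a,\,T>z\}=P\{T<-2a-z\}=\ov H_m(2a+z),\qquad z\ge-a .
\end{equation}
This identity, the law of $T$ and the inequality $A\ge(-T)_+$ determine the law of $(A,T)$.

Now let $A'=(R_m-T')/2\ge(-T')_+$. By (\ref{arch}), for $z\ge-a$,
\[
P\{A'>a,\,T'>z\}=E\frac{(R_m-2a-z)_+}{2R_m}=\ov H_m(2a+z).
\]
Hence $(2A+T,T)$ has the law of $(R_m,T')$, which proves the first assertion. The probability in (\ref{exactk}) is therefore
\[
P\{T'>y-1\}+E\Big[\frac{R_m+y-1}{2R_m};\,R_m>y+1\Big],
\]
and (\ref{arch}) completes the proof.
\end{proof}

\section{Second-order approximation}

For $x\ge0$ define
\begin{equation}\label{b}
b(x)=1-\frac1{2\Gamma(1/3)}\int_0^\infty\frac{1+2q+3q^2}{(1+q+q^2)^2}\,r^{-2/3}e^{-r}dr,\qquad
q^3=\frac{\sqrt{x^2+2r}-x}{\sqrt{x^2+2r}+x}.
\end{equation}
An elementary integration gives
\begin{equation}\label{elem}
\int_0^1u\,\{q^3+(1-q^3)u\}^{-2/3}du=\frac34\,\frac{1+2q+3q^2}{(1+q+q^2)^2}.
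\end{equation}
The left side decreases in $q$, and $q$ decreases in $x$. So $b$ decreases from $b(0)=2/3$ to $b(\infty)=1/2$. Also $|x\,\partial q/\partial x|\le2/3$, so $xb'(x)$ is bounded.

\begin{theorem}\label{T3}
There is an absolute constant $C$ such that, under $H_0$, for all $n\ge2$ and $x\ge0$,
\begin{align}
\big|P\{\sqrt3\,\gamma^*>x\}-\ov G(x)-\sqrt{3/n}\;b(x)g(x)\big|&\le C/n,\label{eg}\\
\big|P\{\sqrt3\,\kappa^*>x\}-\ov G(x)+\sqrt{3/n}\;g(x)\big|&\le C/n.\label{ek}
\end{align}
\end{theorem}

The proof needs two lemmas. We may assume $m\ge16$. All constants, including those in $O(\cdot)$, are absolute. Put
\[
w(z)=(1+|z|)^{-2},\qquad \Psi(z)=z_+\varphi(z),\qquad \hat h_k(z)=\sqrt{k/3}\;h_k\big(z\sqrt{k/3}\big).
\]
We often use the inequality $w(z)\le(1+|u|)^2w(z+u)$.

We also use the non-uniform local limit theorem (Petrov, 1975, Chapter VII, Theorem 17). For independent, identically distributed, symmetric summands with a bounded density and a finite fourth moment, it implies that the density of the standardized sum of $k$ terms is $\varphi+O(k^{-1}w^2)$. This gives the first estimate below. The second follows from the first and $2h_k'(u)=h_{k-1}(u+1)-h_{k-1}(u-1)$:
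\begin{equation}\label{llt}
|\hat h_k-\varphi|\le Ck^{-1}w^2\quad(k\ge1),\qquad
|\hat h_k'-\varphi'|\le Ck^{-1/2}w^2\ \text{ a.e.}\quad(k\ge2).
\end{equation}

Fix $y>0$. For $0\le k<m$ let $\delta_k=B_k-B_{k+1}$ and $d_k=\delta_k/t_k\in[0,1]$. For $k\ge1$ put
\begin{gather*}
\sigma_k=t_k\sqrt{k/3},\qquad Z_k=\frac{y-B_k}{\sigma_k},\qquad \tilde Z_k=\frac{y-W_k}{\sigma_k},\\
\eps_k=\frac{\delta_k}{\sigma_k}=d_k\sqrt{3/k},\qquad \Omega_k=1+\sqrt k\,\Big|\frac k{mt_k}-1\Big| .
\end{gather*}
When $\delta_k>0$ we have $B_k=W_k$, and so $Z_k=\tilde Z_k$.

\begin{lemma}\label{L1}
{\rm(a)} For $k\le m/2$, the density of $W_k$ given $t_0,\dots,t_k$ is at most $Cm^{-1/2}/(1-t_k)$.

{\rm(b)} $E\,w(\tilde Z_k)\le C(k/m)^{3/2}$ for $1\le k\le m$. Hence $\sum_{k=1}^mk^{-2}E\,w(\tilde Z_k)\le C/m$.

{\rm(c)} $\sum_{k=2}^{m-1}k^{-1}E[\eps_kw(Z_k)\Omega_k]\le C/m$.
\end{lemma}

\begin{proof}
We have $-W_k=k(1-t_k)+\sum_{j=k}^{m-1}(1-2t_j)$. Given $t_0,\dots,t_k$, this is a constant plus $1-t_k$ times a variable with density $h_{m-k-1}$. This proves (a).

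Since $t_k$ has the ${\rm Beta}(k+1,m-k)$ law,
\begin{equation}\label{beta}
E\{t_k/(1-t_k)\}^2\le C(k/m)^2,\qquad 1\le k\le m/2 .
\end{equation}
For these $k$, part (a) gives $E\,w(\tilde Z_k)\le Cm^{-1/2}E[\sigma_k/(1-t_k)]$, and (b) follows. For larger $k$ use $w\le1$.

For (c), consider a block $i\le k<j$, where $i\ge2$ is a power of two and $j=\min(2i,m)$. Put
\[
\Omega=\max_{i\le k<j}\Omega_k,\qquad \Lambda=\max_{k\le j}(W_k-W_j),\qquad S=\sum_{i\le k<j}E[\eps_kw(Z_k)\Omega_k].
\]
The sequence $k/(mt_k)$ is a reverse martingale with mean $1$ and variance at most $1/(k-1)$. By Doob's inequality and (\ref{sym}),
\[
E\Omega^2\le C,\qquad E(\Lambda^2\mid\F_j)\le4\sigma_j^2,\qquad E\Lambda^4\le Cm^2 .
\]
Let $\delta_k'=(W_k-\max_{k<r\le j}W_r)_+$. Then $\delta_k\le\delta_k'$ and $\sum_{k<j}\delta_k'=\Lambda$.

Suppose $j\le m/2$. We have $\eps_kw(Z_k)\le\delta_k'w(\tilde Z_k)/\sigma_k$. The variables $\delta_k'$, $\sigma_k$, $\Omega$ and $W_k-W_j$ are functions of $t_0,\dots,t_j$. Integrate out $W_j$ by (a), and then apply the Cauchy--Schwarz inequality and (\ref{beta}):
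\[
S\le Cm^{-1/2}E\big[\Omega\Lambda/(1-t_j)\big]\le C(i/m)^{3/2}.
\]
If $j>m/2$, then $i>m/4$ and $E\sigma_i^{-4}\le Cm^{-2}$. H\"older's inequality gives $S\le E[\Omega\Lambda/\sigma_i]\le C$, which is again a bound of order $(i/m)^{3/2}$. Summing $i^{-1}(i/m)^{3/2}$ over the blocks proves (c).
\end{proof}

The next lemma solves a Poisson equation for the limiting reflected walk. It plays the role of the renewal theory of the overshoot in Siegmund (1979).

\begin{lemma}\label{L2}
There are $c_0>0$ and a Lipschitz function $\chi$ on $[-1,\infty)$ such that $|\chi(z)|+|\chi'(z)|\le Ce^{-c_0z}$ almost everywhere, and
\[
\chi(z)-\chi(0)=z^2+\tfrac23z\quad(-1\le z\le0),\qquad
\chi(z)=\int_0^\infty\chi(z-1+u)e^{-u}du\quad(z\ge0).
\]
\end{lemma}

\begin{proof}
Set $\chi_0(z)=z^2+\frac23z$ on $[-1,0]$, and extend it continuously by solving $\chi_0'(z)=\chi_0(z)-\chi_0(z-1)$ for $z>0$. Since $\chi_0(0)=0=\int_{-1}^0\chi_0$, we have $\chi_0(z)=\int_{z-1}^z\chi_0$ for all $z\ge0$. So, for integers $j\ge0$ and $0\le u\le1$,
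\[
\chi_0(j+u)=\int_0^1\big(e^u-e^{u-r}\I\{r<u\}\big)\chi_0(j-1+r)\,dr .
\]
The kernel is a probability density in $r$. It is at least $1-e^{-r}$, which has integral $e^{-1}$. Thus the oscillation of $\chi_0$ on $[j,j+1]$ is at most $1-e^{-1}$ times its oscillation on $[j-1,j]$. It follows that $\chi_0$ converges exponentially fast. Put $\chi=\chi_0-\chi_0(\infty)$. The differential equation gives the bound on $\chi'$. Integrating $(e^{-z}\chi(z))'=-e^{-z}\chi(z-1)$ gives the last identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\Delta(y)=P\{R_m>y\}-P\{Y>y\}$ and $\sigma=\sigma_m=\sqrt{m/3}$.

\medskip\noindent\emph{Step 1: reduction to the record increments.}
Take $\theta=0$ in (\ref{key}), and split $\{B_0>a\}$ into the events $\{B_{k+1}\le a<B_k\}\in\F_k$, $0\le k<m$. The terms $k=0,1$ are nonnegative. Since $\ell_a\le\ell$, Lemma \ref{L1}(a) bounds their sum by $4E[t_1\ell(T)]\le Cm^{-3/2}\int\ell$. In the other terms use (\ref{cond}) and put $a=W_k-\sigma_ku$. As $\ell$ is arbitrary, for almost every $y>0$,
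\[
\Delta(y)=2\sum_{k=2}^{m-1}E\int_0^{\eps_k}\I\{Z_k+u>0\}\big[\hat h_k(Z_k)-\hat h_k(Z_k+2u)\big]du+O(m^{-3/2}).
\]
Here $u\le\sqrt{3/k}$. By (\ref{llt}) and Taylor's formula, the integrand is $2u\Psi(Z_k)+O(k^{-1}w(Z_k))$. This includes the case $-u<Z_k\le0$, because $\varphi'(0)=0$. By Lemma \ref{L1}(c),
\begin{equation}\label{s1}
\Delta(y)=6\sum_{k=2}^{m-1}E[d_k^2\psi_k]+O(m^{-1}),\qquad\text{where }\psi_k=\Psi(Z_k)/k .
\end{equation}

\medskip\noindent\emph{Step 2: replacing $d_k^2$ by $\frac23d_k$.}
Let $V_m=0$ and $V_k=(B_{k+1}-W_k)/t_k\ge-1$ for $k<m$. The negative part of $V_k$ is $d_k$, and its positive part is $U_k=(B_k-W_k)/t_k$. Hence $d_k^2-\frac23d_k=\chi(V_k)-\chi(U_k)$, and
\begin{align}
\sum_{k=2}^{m-1}\big(d_k^2-\tfrac23d_k\big)\psi_k
={}&\psi_m\chi(0)-\psi_2\chi(U_2)+\sum_{k=3}^m\psi_k\{\chi(V_{k-1})-\chi(U_k)\}\nonumber\\
&+\sum_{k=3}^m(\psi_{k-1}-\psi_k)\chi(V_{k-1}).\label{tel}
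\end{align}
Since $\tilde Z_k=Z_k+U_k\sqrt{3/k}$, we have
\begin{equation}\label{move}
(1+U_k)e^{-c_0U_k}w(Z_k)\le Cw(\tilde Z_k).
\end{equation}
By this and Lemma \ref{L1}(b), the two boundary terms in (\ref{tel}) have expectation $O(m^{-1})$.

The variable $\xi_k=k\log(t_k/t_{k-1})$ is standard exponential and independent of $\F_k$. By (\ref{step}),
\[
V_{k-1}=(U_k+k)e^{\xi_k/k}-k-1\ \ge\ U_k-1+\xi_k .
\]
Given $\F_k$, the difference between the two sides has mean $(U_k+1)/(k-1)$. Lemma \ref{L2} therefore gives
\[
\big|E(\chi(V_{k-1})\mid\F_k)-\chi(U_k)\big|\le Ck^{-1}(1+U_k)e^{-c_0U_k},\qquad
|\chi(V_{k-1})|\le Ce^{-c_0U_k}.
\]
By (\ref{move}) and Lemma \ref{L1}(b), the first sum on the right of (\ref{tel}) has expectation $O(m^{-1})$.

For the second sum, note that $Z_{k-1}+\eps_{k-1}=(\sigma_k/\sigma_{k-1})Z_k$ and $0\le\log(\sigma_k/\sigma_{k-1})\le(1+\xi_k)/k$. Also $|\Psi(rz)-\Psi(z)|\le Cw(z)\log r$ for $r\ge1$, because $|z\Psi'(z)|\le Cw(z)$. Hence
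\[
|\psi_{k-1}-\psi_k|\le Ck^{-2}(1+\xi_k)w(Z_k)+Ck^{-1}\eps_{k-1}w(Z_{k-1}).
\]
By (\ref{move}) and Lemma \ref{L1}(b),(c), this sum also has expectation $O(m^{-1})$. So (\ref{s1}) becomes
\begin{equation}\label{s2}
\Delta(y)=4\sum_{k=2}^{m-1}E[d_k\psi_k]+O(m^{-1}).
\end{equation}

\medskip\noindent\emph{Step 3: evaluating the sum.}
For $c>0$ let
\[
K_c(z)=\frac c{\Gamma(1/3)}\Big(\frac{z^2-c^2}2\Big)^{-2/3}\I\{z>c\}.
\]
Scaling and the substitution $r=(z^2-c^2)/2$ show that
\begin{equation}\label{ker}
K_{sc}(sz)=s^{-1/3}K_c(z),\qquad \int K_c=Cc^{2/3},\qquad \int K_c\Psi=\Psi(c).
\end{equation}
For $0<a<y$ and $2\le k\le m$ define
\[
Q_k(a)=-\int K_{y-a}(z-a)\,p_k'(z-W_k)\,dz,
\]
and let $Q_k(a)=0$ for $a\ge y$. This is a reverse martingale in $k$. Indeed, if the kernel is replaced by a smooth compactly supported function $f$, the expression equals $E(f'(T)\mid\F_k)$ by (\ref{sym}). Approximation in $L^1(dz)$ is then allowed, since $|p_k'|\le t_k^{-2}$ and $Et_k^{-2}<\infty$ for $k\ge2$. Optional stopping and integration over $a$ give
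\begin{equation}\label{os}
\int_0^yQ_m(a)\,da=\sum_{k=2}^{m-1}E\int_{B_{k+1}}^{B_k}Q_k(a)\,da+E\int_{B_2}^\infty Q_2(a)\,da .
\end{equation}
The density $p_2$ is supported on $[-2t_2,2t_2]$, and $B_2\ge W_2$. By (\ref{ker}), the last integral is at most $Ct_2^{-1/3}\I\{0<y-W_2<2t_2\}$ in absolute value. By Lemma \ref{L1}(a), its expectation is $O(m^{-7/6})$.

If $B_{k+1}\le a<B_k$, then $0<W_k-a\le\sigma_k\sqrt{3/k}$. So (\ref{llt}) gives, for almost every $z>0$,
\[
-\sigma_k^2\,p_k'(\sigma_kz+a-W_k)=\Psi(z)+O(k^{-1/2}w^2(z)).
\]
Apply (\ref{ker}) with $c=(y-a)/\sigma_k$, noting that $|c-Z_k|\le\sqrt{3/k}$ and $c^{2/3}w^2(c)\le w(c)$. We find
\[
Q_k(a)=\sigma_k^{-4/3}\big[\Psi(Z_k)+O(k^{-1/2}w(Z_k))\big].
\]
This also holds when $a\ge y$, because then $Z_k<0$. Moreover,
\[
\sigma^{-2/3}\delta_k\sigma_k^{-4/3}=\frac{3d_k}k\Big(\frac k{mt_k}\Big)^{1/3}=\frac{3d_k}k+O(k^{-1}\eps_k\Omega_k).
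\]
Thus (\ref{os}) and Lemma \ref{L1}(c) yield
\begin{equation}\label{s3}
3\sum_{k=2}^{m-1}E[d_k\psi_k]=\sigma^{-2/3}\int_0^yQ_m(a)\,da+O(m^{-1}).
\end{equation}

Write $x=y/\sigma$. Since $W_m=0$ and $t_m=1$, the main term on the right is
\[
-\frac1\sigma\int_x^\infty\hat h_m'(z)\int_0^xK_c(z-x+c)\,dc\,dz .
\]
By (\ref{llt}) and (\ref{ker}), replacing $-\hat h_m'$ by $\Psi$ costs at most $Cm^{-1}x^{5/3}w^2(x)\le C/m$. Put $r=(z^2-x^2)/2$, $c=xu$ and $q^3=(z-x)/(z+x)$. Then $\Psi(z)\,dz=\varphi(x)e^{-r}dr$, and the inner integral is $x^2r^{-2/3}/\Gamma(1/3)$ times (\ref{elem}). The main term therefore equals $\frac34\sigma^{-1}(1-b(x))g(x)+O(m^{-1})$. With (\ref{s2}) and (\ref{s3}), this gives
\begin{equation}\label{Delta}
\Delta(y)=\sigma^{-1}\{1-b(y/\sigma)\}\,g(y/\sigma)+O(m^{-1})
\end{equation}
for almost every $y>0$. By right-continuity it holds for all $y\ge0$.

\medskip\noindent\emph{Step 4: conclusion.}
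By (\ref{flight}) and (\ref{llt}), uniformly in $y\ge0$,
\begin{equation}\label{Rlim}
P\{R_m>y\}=\ov G(y/\sigma)+O(m^{-1}).
\end{equation}
Now let $x$ be as in the theorem. The event $\{\sqrt3\gamma^*>x\}$ is $\{Y>y\}$ with $y=x\sqrt{n/3}-1$, and
\[
y/\sigma=x-\sqrt{3/n}+O((1+x)/n).
\]
If $y\ge0$, then (\ref{eg}) follows from (\ref{Delta}), (\ref{Rlim}) and Taylor's formula. The error is uniform because $g$, $g'$ and $(bg)'$ are bounded by a polynomial times $\varphi$. If $y<0$, the probability is $1$ and $x<\sqrt{3/n}$, so (\ref{eg}) is immediate.

Similarly, with $x'=x\sqrt{n/m}$, (\ref{exactk}) and (\ref{llt}) give
\[
P\{\sqrt3\kappa^*>x\}=\ov\Phi(x'-\sigma^{-1})+\ov\Phi(x'+\sigma^{-1})+2x'\varphi(x'+\sigma^{-1})+O(m^{-1}),
\]
and Taylor's formula gives (\ref{ek}).
\end{proof}

\begin{cor}\label{C1}
Under $H_0$, the Kolmogorov distances of $\gamma^*$ and $\kappa^*$ from their common limit are, respectively,
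\[
\sqrt{3/n}\,\max_{x\ge0}b(x)g(x)+O(n^{-1})\qquad\text{and}\qquad\frac{2\sqrt6}{e\sqrt{\pi n}}+O(n^{-1}).
\]
If $0<\alpha<1$ and $\ov G(x_\alpha)=\alpha$, each of the rejection regions
\[
\gamma^*>\frac{x_\alpha}{\sqrt3}+\frac{b(x_\alpha)}{\sqrt n},\qquad
\kappa^*>\frac{x_\alpha}{\sqrt3}-\frac1{\sqrt n}
\]
has size $\alpha+O(n^{-1})$.
\end{cor}

\begin{proof}
For the first statement, take suprema in Theorem \ref{T3} and use $\max g=g(\sqrt2)$. For the second, expand (\ref{eg}) and (\ref{ek}) about $x_\alpha$; the terms of order $n^{-1/2}$ cancel.
\end{proof}

\section{A numerical comparison}

The approximation used by Izadi and Fathimanesh (2018) is the term $2x\varphi(x)$ of $\ov G(x)$ in (\ref{chi}). Their critical points for the nominal levels $0.01$, $0.025$, $0.05$ and $0.1$ therefore have limiting sizes $0.0108$, $0.0275$, $0.0560$ and $0.1148$. By Theorem \ref{T3}, the size of the $\gamma^*$ test approaches its limit from above, and that of the $\kappa^*$ test from below.

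Table \ref{tab} concerns their $5\%$ point $c=1.5878$. The simulated sizes are quoted from their Table 2. They are based on 10000 samples and have standard errors between $0.001$ and $0.003$. For $\gamma^*$ we use
\begin{equation}\label{app}
P\{\gamma^*>c\}=P\{R_m>\sqrt n\,c-b(\sqrt3c)\}+O(n^{-1}),
\end{equation}
which follows from (\ref{eg}) and (\ref{Rlim}). Here $b(\sqrt3c)\approx0.51$.

\begin{table}[ht]
\caption{Sizes of the two tests at $c=1.5878$.}\label{tab}
\centering\medskip
\begin{tabular}{lccccc}
\hline
$n$&10&20&50&100&200\\
\hline
$\gamma^*$, simulated&0.0654&0.0759&0.0686&0.0649&0.0645\\
$\gamma^*$, main term of (\ref{app})&0.074&0.074&0.070&0.067&0.064\\
$\kappa^*$, simulated&0.0119&0.0197&0.0291&0.0377&0.0423\\
$\kappa^*$, formula (\ref{exactk})&0.012&0.019&0.029&0.035&0.041\\
\hline
\end{tabular}
\end{table}

The values agree within simulation error, except for the approximation to $\gamma^*$ at $n=10$, where (\ref{exactg}) should be used instead. The simulated quantiles of $\kappa^*$ in Table 3 of that paper do not all agree with (\ref{exactk}). For example, the $5\%$ point $1.3740$ listed for $n=70$ has size about $0.08$. We recommend computing these quantiles from Theorem \ref{T2}.

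\section*{References}
{\small
\begin{description}
\item Anis, M.Z., Basu, K., 2012. The exact null distribution of the generalized Hollander--Proschan type test for NBUE alternatives. arXiv:1207.6763.
\item Barlow, R.E., Proschan, F., 1965. Mathematical Theory of Reliability. Wiley, New York.
\item Carr, P., Lee, R., 2009. Put-call symmetry: extensions and applications. \emph{Math. Finance} 19, 523--560.
\item Curry, H.B., Schoenberg, I.J., 1966. On P\'olya frequency functions IV: the fundamental spline functions and their limits. \emph{J. Anal. Math.} 17, 71--107.
\item Denisov, D., Tarasov, A., Wachtel, V., 2026. Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.
\item Durbin, J., 1985. The first-passage density of a continuous Gaussian process to a general boundary. \emph{J. Appl. Probab.} 22, 99--122.
\item Hawkins, D.L., Kochar, S., Loader, C., 1992. Testing exponentiality against IDMRL distributions with unknown change point. \emph{Ann. Statist.} 20, 280--290.
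\item Izadi, M., Fathimanesh, S., 2018. Testing exponentiality against a trend change in mean time to failure in age replacement. arXiv:1810.11480.
\item Izadi, M., Sharafi, M., Khaledi, B.-E., 2018. New nonparametric classes of distributions in terms of mean time to failure in age replacement. \emph{J. Appl. Probab.} 55, 1238--1248.
\item Kattumannil, S.K., Mathew, D.C., 2021. A family of non-parametric tests for decreasing mean time to failure with censored data. \emph{Comm. Statist. Theory Methods} 50, 203--215.
\item Khan, R.A., Bhattacharyya, D., Mitra, M., 2021. Exact and asymptotic tests of exponentiality against nonmonotonic mean time to failure type alternatives. \emph{Stat. Papers} 62, 3015--3045.
\item Lawrence, J., 1991. Polytope volume computation. \emph{Math. Comp.} 57, 259--271.
\item Na, M.H., Jeon, J., Park, D.H., 2005. Testing whether failure rate changes its trend with unknown change points. \emph{J. Statist. Plann. Inference} 129, 317--325.
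\item Petrov, V.V., 1975. Sums of Independent Random Variables. Springer, Berlin.
\item Pitman, J.W., 1975. One-dimensional Brownian motion and the three-dimensional Bessel process. \emph{Adv. Appl. Probab.} 7, 511--526.
\item Rayleigh, Lord, 1919. On the problem of random vibrations, and of random flights in one, two, or three dimensions. \emph{Philos. Mag.} 37, 321--347.
\item Siegmund, D., 1979. Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11, 701--719.
\item Siegmund, D., Yuh, Y.-S., 1982. Brownian approximations to first passage probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 59, 239--248.
\end{description}}

\end{document}
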